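# A Cube-Root Law for Smoothing Sampled Stochastic Programs That Are Smooth in the Mean

Claude

*Autonomous unpublished manuscript*

Abstract— **Smoothing solves a two-stage stochastic program to accuracy $\varepsilon$ in $O(1/\varepsilon)$ rounds of parallel subproblem solves. We show that sampling makes the problem easier, and that the gain grows with the number of scenarios. Suppose that the $n$-dimensional first-stage set is bounded and that the $N$ recourse functions are independent, convex, Lipschitz and smooth in the mean, as is the case for linear recourse with bounded dual solutions, bounded technology matrices and Gaussian noise in the right-hand side. For fixed diameter, Lipschitz and smoothness constants, a new smoothing procedure solves the sampled problem with high probability in $\tilde O(\varepsilon^{-1/2}+\min\{n/N,\,N^{-1/3}\}/\varepsilon)$ rounds. A round uses one convex subproblem per scenario and one projection. No growth or nondegeneracy condition is needed, and $n$ may exceed $N$. The bound is optimal up to logarithmic factors among zero-respecting decomposition methods, as long as the number of rounds is below $n/2$.**

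## I. Introduction

A two-stage stochastic program [1] is usually solved by drawing $N$ scenarios and passing to the finite problem

$$\underset{x\in\mathcal X}{\text{minimize}}\quad f(x)=c^Tx+\sum_{s=1}^N\pi_sQ_s(x),\tag{1}$$

where $\mathcal X\subset\mathbb R^n$, $\pi_s=1/N$ and, for linear recourse,

$$Q_s(x)=\min\{q_s^Ty:\ Wy=h_s-T_sx,\ y\ge0\}.\tag{2}$$

Large instances are decomposed. In each *round*, workers solve the scenario subproblems in parallel and a master combines their answers. This paper asks how many rounds are needed to solve (1) to accuracy $\varepsilon$.

The L-shaped method [2] accumulates cutting planes, so its master problem grows. Biel, Mai and Johansson [3], building on [4], [5], replace each $Q_s$ by its Moreau envelope and apply a fast gradient method. Their master only projects, and $O(1/\varepsilon)$ rounds suffice. In high dimension this rate is optimal for arbitrary scenarios [6]–[8]. Better rates are known at a price polynomial in $n$ [9], [10].

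Sampled scenarios, however, are not arbitrary. Their kinks lie at random positions, and the expected recourse is often smooth. The experiments in [3] also hint that the worst case is pessimistic, since they use stepsizes 100 to 7500 times the theoretical one. Stochastic gradient methods exploit a smooth expectation [11], but their guarantees stop at the sampling error. The closest earlier work is by Chen, Fu, Tu and Zhang [12]. Under density conditions, they show that a sampled objective looks smooth above the scale $n\log N/N$. They obtain accelerated rates down to a corresponding error floor, and constant stepsizes for Moreau smoothing down to that scale. This approach requires $N\gg n$. Below the floor, combining it with the subgradient scheme of [11] costs about $(n/(N\varepsilon))^2$ rounds. Related deterministic notions of approximate smoothness are studied in [13].

In this work, we give a bound that covers every dimension and has no sampling floor. Let $L$ be the Lipschitz constant, $R$ the diameter of $\mathcal X$ and $\Theta$ the constant of smoothness in the mean, as defined in Section II, with $N\Theta R\ge L$. Set

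$$\kappa=\min\Big\{1,\ \frac nN,\ \Big(\frac{\Theta R}{L}\Big)^{2/3}N^{-1/3}\Big\}.\tag{3}$$

For independent scenarios, our procedure succeeds with high probability after

$$\tilde O\Big(\min\Big\{\frac{LR}{\varepsilon},\ 1+R\sqrt{\frac\Theta\varepsilon}+\kappa\,\frac{LR}{\varepsilon}\Big\}\Big)\tag{4}$$

rounds, where $\tilde O$ hides logarithmic factors (Theorem 4.2). Thus, when $L=R=\Theta=1$, the nonsmooth problem is solved at the smooth rate down to accuracy $N^{-2/3}$, whatever the dimension. At higher accuracy, the rate of [3] improves by a factor of at least $N^{1/3}$, up to logarithms. Theorem 5.1 gives a matching lower bound for zero-respecting methods that run for fewer than $n/2$ rounds. This class contains the method of [3], progressive hedging [14] and L-shaped methods with quadratic regularization.

The proof separates the algorithm from the sampling through a notion of *margin*. Every problem with margin $r$ can be solved in $\tilde O(R/r)$ rounds, in analogy with the smooth perceptron [15], and sampled problems have a large margin. Several ingredients are borrowed. Our penalty is related to exponential multiplier methods [16] and the hyperbolic entropy [17]. Restarting a smoothing at a new dual center appears in [18], and the inner iteration is a variant of [19]. The margin estimate uses the stability of regularized minimizers [20], and the lower bound embeds the split chain of [6], [7] in a random sample.

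## II. Preliminaries

All norms without a subscript are Euclidean, and $f^\star$ is the optimal value of (1).

### A. Smoothness in the Mean

*Assumption 1:* The set $\mathcal X$ is nonempty, convex and compact, with diameter at most $R$. Each $Q_s:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz, and $\|c\|\le L$.

We measure the nonlinearity of a scenario near $x$ by

$$\omega_s(x,t)=\max_{\|u\|\le t}\big\{Q_s(x+u)+Q_s(x-u)-2Q_s(x)\big\}\in[0,2Lt].$$

*Assumption 2:* The functions $Q_1,\dots,Q_N$ are independent and $\pi_s=1/N$. There are constants $\Theta>0$ and $t_0\ge0$ such that

$$\mathbb E\,\omega_s(x,t)\le\Theta t^2\qquad\text{for all }s,\ x\in\mathcal X,\ t\ge t_0.$$

The scenarios need not be identically distributed. A positive resolution $t_0$ leaves room for discrete distributions. The following cases have $t_0=0$.

*Proposition 2.1:* The inequality in Assumption 2 holds for all $t\ge0$ in each of these cases.

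(i) Each expectation $\mathbb EQ_s$ has a Lipschitz gradient on $\mathbb R^n$, and its Hessian has trace at most $B$ almost everywhere. Then one can take $\Theta=\pi B/2$.

(ii) Each $Q_s$ is given by (2), with $\|T_s\|\le\bar T$, and the dual set $\{\lambda:W^T\lambda\le q_s\}$ is nonempty and lies in the ball of radius $G$. Given $(q_s,T_s)$, the vector $h_s\in\mathbb R^m$ has a $C^1$ density $p$ with $\int\|\nabla p\|\le J$. Then one can take $\Theta=\pi G\bar T^2J/2$.

In (ii), $Q_s$ is $G\bar T$-Lipschitz, and neither constant involves $n$. Adding independent $\mathcal N(0,\sigma^2I)$ noise to arbitrary right-hand sides gives $J\le\sqrt m/\sigma$.

*Proof:* The function $\Delta(u)=Q_s(x+u)+Q_s(x-u)-2Q_s(x)$ is even and convex. Its maximum over the ball is attained at some $t\nu$ with $\|\nu\|=1$. Let $Z$ be standard Gaussian and $a=t\sqrt{\pi/2}$. Two applications of Jensen's inequality give

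$$\mathbb E_Z\Delta(aZ)\ge\mathbb E_Z\Delta(a|Z^T\nu|\nu)\ge\Delta(t\nu)=\omega_s(x,t).$$

With $F=\mathbb EQ_s$, the heat equation now yields $\mathbb E\omega_s(x,t)\le2\mathbb E[F(x+aZ)-F(x)]\le a^2B$. This proves (i).

For (ii), condition on $(q_s,T_s)$ and write $Q_s(x)=V(h_s-T_sx)$, where $V$ is convex and $G$-Lipschitz. The function $b\mapsto\mathbb E[V(h_s+b)-V(h_s)]$ has Hessian $-\int\nabla V(h+b)\nabla p(h)^Tdh$, whose norm and trace are at most $GJ$. Apply (i) to it at the point $-T_sx$ with radius $\bar Tt$. ■

### B. Cuts and Margins

A *price vector* is a tuple $w=(w_s)$ with each $w_s$ in the domain of the conjugate $Q_s^*$. In particular $\|w_s\|\le L$. For any tuple we write $\|w\|_1=\sum_s\pi_s\|w_s\|$. A price vector defines an aggregated cut and a lower bound:

$$C(x,w)=c^Tx+\sum_s\pi_s\big(w_s^Tx-Q_s^*(w_s)\big),\qquad d(w)=\min_{x\in\mathcal X}C(x,w)\le f^\star.$$

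The cut is affine in $x$ and concave in $w$.

*Definition 2.2:* Problem (1) has *margin $r$ at level $\varepsilon$* if there are $x^\circ\in\mathcal X$ and vectors $w_s^\circ\in\mathbb R^n$ such that

$$c^Tx^\circ+\sum_s\pi_s\max_{\|u\|\le r}\big\{Q_s(x^\circ+u)-u^Tw_s^\circ\big\}\le f^\star+\varepsilon.\tag{5}$$

In words, some decision stays nearly optimal when every scenario perturbs it separately, after a linear compensation. The condition concerns a single point, which the algorithm does not know.

We use three elementary facts.

- **(M1)** There is always margin $r$ at level $Lr$. Take a minimizer $x^\star$ and $w^\circ=0$.
- **(M2)** For any $x\in\mathcal X$, there is margin $t$ at level $f(x)-f^\star+\sum_s\pi_s\omega_s(x,t)$. Take $x^\circ=x$ and $w_s^\circ\in\partial Q_s(x)$, so that $-u^Tw_s^\circ\le Q_s(x-u)-Q_s(x)$.
- **(M3)** Margin $t$ at level $\varepsilon$ implies margin $\theta t$ at level $\theta\varepsilon$ for $0<\theta\le1$. Replace $x^\circ$ by $(1-\theta)x^\star+\theta x^\circ$ and use convexity.

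## III. Smoothing Procedure

This section is deterministic. It uses Assumption 1 and allows arbitrary probabilities $\pi_s$. Fix $0<\varepsilon\le LR$ and $0<r\le R$, and set

$$\ell=\Big\lceil\log_2\frac{8LR}{\varepsilon}\Big\rceil,\quad \tau=\frac1{64\ell^2},\quad \alpha=\frac{r}{320\ell^2R},\quad K=\Big\lceil\frac{\ln(1/\tau)}{\alpha}\Big\rceil.$$

### A. Smoothing

Given a price vector $v$ and a radius $0<\rho\le R$, define

$$f_{v,\rho}(x)=c^Tx+\sum_s\pi_s\min_{u\in\mathbb R^n}\Big\{Q_s(x+u)-v_s^Tu+\varepsilon\cosh\frac{\|u\|}{\rho}\Big\}.\tag{6}$$

The penalty $\psi(u)=\varepsilon\cosh(\|u\|/\rho)$ is differentiable and strongly convex. Each subproblem therefore has a unique solution $u_s(x)$, and

$$w_s(x):=v_s-\nabla\psi(u_s(x))\in\partial Q_s(x+u_s(x)).\tag{7}$$

By the usual rule for infimal convolutions, $f_{v,\rho}$ is convex and differentiable, with gradient $c+\sum_s\pi_sw_s(x)$.

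Since $\psi$ is radial, (7) says that $x+u_s(x)=\operatorname{prox}_{\mu_sQ_s}(x+\mu_sv_s)$ for some $\mu_s>0$. The subproblem is thus a shifted version of the one in [3], in which each scenario selects its own smoothing parameter.

*Proposition 3.1:* Write $\varphi=f_{v,\rho}$. For all $x,y\in\mathbb R^n$ the following hold.

(i) $\|u_s(x)\|\le\ell\rho$.

(ii) $C(x,v)+\varepsilon\le\varphi(x)\le f(x)+\varepsilon\le\varphi(x)+2L\ell\rho$.

(iii) $\varphi(y)+\nabla\varphi(y)^T(x-y)\le C(x,w(y))+\varepsilon$.

(iv) If $x\in\mathcal X$, $\varphi(x)-d(v)\le H$, $\|y-x\|\le\rho$ and $\|b\|\le\rho$, then

$$\varphi(y+b)\le\varphi(y)+\nabla\varphi(y)^Tb+3H\|b\|^2/\rho^2.$$

(v) $f_{v',\rho}(x)\le\varphi(x)+\ell\rho\|v-v'\|_1$ for every price vector $v'$.

(vi) If $x\in\mathcal X$ and $\rho'=\rho/(1+1/\ell)$, then $f_{v,\rho'}(x)-d(v)\le3(\varphi(x)-d(v))$.

*Proof:* By (7), $\sinh(\|u_s\|/\rho)=\rho\|w_s-v_s\|/\varepsilon\le2LR/\varepsilon\le\sinh\ell$, which is (i). The three inequalities in (ii) follow from Fenchel's inequality, the choice $u=0$, and (i), respectively.

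By (7), the optimal value of subproblem $s$ at $y$ equals

$$w_s^Ty-Q_s^*(w_s)+\psi(u_s)-\nabla\psi(u_s)^Tu_s.$$

The last two terms sum to at most $\psi(0)=\varepsilon$. This gives (iii).

For (iv), let $D_s(z)=Q_s(z)+Q_s^*(v_s)-v_s^Tz\ge0$ and

$$g(x):=\varphi(x)-C(x,v)=\sum_s\pi_s\min_z\{D_s(z)+\psi(z-x)\}.\tag{8}$$

We have $g(x)\le H$. Reusing at $y$ the minimizers $z$ for $x$ gives $g(y)\le\mathrm eH$. Next, convexity of $t\mapsto\cosh\sqrt t$ implies

$$\psi(u+b)+\psi(u-b)\le2\cosh(\|b\|/\rho)\,\psi(u),$$

because the left side is largest when $u$ and $b$ are parallel. Reusing at $y\pm b$ the minimizers for $y$, we obtain

$$\varphi(y+b)+\varphi(y-b)-2\varphi(y)\le2\big(\cosh(\|b\|/\rho)-1\big)\mathrm eH\le3H\|b\|^2/\rho^2,$$

since $2\mathrm e(\cosh1-1)<3$. Now use $\varphi(y-b)\ge\varphi(y)-\nabla\varphi(y)^Tb$.

For (v), insert $u_s(x)$ in the subproblems for $v'$ and use (i). For (vi), (i) shows that replacing $\rho$ by $\rho'$ multiplies each $\psi(u_s(x))$ by at most $\mathrm e$. Hence (8) grows by at most this factor, while $C(x,v)-d(v)\ge0$ is unchanged. ■

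Part (iv) is the reason for the choice of penalty. The curvature of (6) is controlled by a duality gap, with no factor $L$.

### B. Accelerated Epochs

An *epoch* takes a price vector $v$, a radius $\rho$, a number $H>0$, a closed convex set $\mathcal Y\subseteq\mathcal X$ and a point $x_0\in\mathcal Y$. With $\varphi=f_{v,\rho}$, $\gamma=\rho^2/(6\alpha H)$, $z_0=x_0$ and $\bar v_0=v$, it performs $K$ iterations of

$$\begin{aligned}
y_k&=(1-\alpha)x_k+\alpha z_k,\\
z_{k+1}&=\Pi_{\mathcal Y}\big(z_k-\gamma\nabla\varphi(y_k)\big),\\
x_{k+1}&=(1-\alpha)x_k+\alpha z_{k+1},\\
\bar v_{k+1}&=(1-\alpha)\bar v_k+\alpha w(y_k).
\end{aligned}$$

Each iteration is one round. The prices stay with the workers, and the master needs only their weighted average.

*Lemma 3.2:* Suppose that $\varphi(x_0)-d(v)\le H/2$ and that $\mathcal Y$ has diameter at most $D=16\ell\rho R/r$. Then, for all $x\in\mathcal Y$,

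$$\varphi(x_K)\le\min\{\varphi(x),\ C(x,\bar v_K)+\varepsilon\}+\tau H.$$

*Proof:* Let $A_k(x)=\varphi(y_k)+\nabla\varphi(y_k)^T(x-y_k)\le\varphi(x)$. Both $\|y_k-x_k\|$ and $\|x_{k+1}-y_k\|$ are at most $\alpha D=\rho/(20\ell)$. If $\varphi(x_k)-d(v)\le H$, then Proposition 3.1(iv) and the optimality of the projection give

$$\begin{aligned}
\varphi(x_{k+1})&\le(1-\alpha)\varphi(x_k)+\alpha A_k(z_{k+1})+\frac{\alpha}{2\gamma}\|z_{k+1}-z_k\|^2\\
&\le(1-\alpha)\varphi(x_k)+\alpha A_k(x)+\frac{\alpha}{2\gamma}\big(\|x-z_k\|^2-\|x-z_{k+1}\|^2\big).
\end{aligned}$$

Suppose that this holds for all $k<j$, and unroll the recursion. The weights $(1-\alpha)^{j-1-k}$ increase to one, so summation by parts bounds the distance terms by

$$\frac{\alpha D^2}{2\gamma}=\frac{3H}{400\ell^2}\le\frac{\tau H}{2}.$$

Therefore

$$\varphi(x_j)\le(1-\alpha)^j\varphi(x_0)+\sum_{k<j}\alpha(1-\alpha)^{j-1-k}A_k(x)+\frac{\tau H}2.\tag{9}$$

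Taking $x=x_0$ shows that $\varphi(x_j)-d(v)\le H$. By induction, (9) holds for every $j$.

Now take $j=K$, so that $(1-\alpha)^K\le\tau$, and note that

$$\varphi(x_0)\le C(x,v)+H/2\le\varphi(x)+H/2.$$

The first bound follows from $A_k\le\varphi$. The second follows from Proposition 3.1(iii) and the concavity of $C(x,\cdot)$. ■

### C. A Two-Phase Method

Start from $x=\Pi_{\mathcal X}(0)$, the least-norm subgradients $v_s\in\partial Q_s(x)$, and $\rho=r/(16\ell)$.

**Phase 1 (prices).** For $j=\ell,\ell-1,\dots,4$, run an epoch from $x$ with $H=2^j\varepsilon$ and $\mathcal Y=\mathcal X$. After each epoch, replace $(x,v)$ by $(x_K,\bar v_K)$.

**Phase 2 (decision).** Keep $v$ fixed and repeat the following steps $\ell^2$ times.

1. Set $\theta=8\ell\rho/r$ and $\mathcal Y=(1-\theta)x+\theta\mathcal X$.
2. Replace $\rho$ by $\rho/(1+1/\ell)$.
3. Run an epoch from $x$ with $H=64\varepsilon$, and replace $x$ by $x_K$.

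Every $\mathcal Y$ is a scaled copy of $\mathcal X$, so the master only needs projections onto $\mathcal X$. The diameter condition of Lemma 3.2 holds in both phases. The margin enters through the next lemma.

*Lemma 3.3:* Assume (5), and let $E(v)=f^\star-d(v)+\varepsilon$ for a price vector $v$.

(i) $r\|v-w^\circ\|_1\le E(v)$.

(ii) If $x\in\mathcal X$, $0<\theta<1$ and $8\ell\rho\le\theta r$, then $x'=(1-\theta)x+\theta x^\circ$ satisfies

$$f(x')-f^\star\le(1-\theta)\big(f_{v,\rho}(x)-f^\star-\varepsilon\big)+\theta\big(\varepsilon+E(v)/8\big).$$

*Proof:* For any vectors $b_s$ with $\|b_s\|\le r$, Fenchel's inequality and (5) give

$$d(v)\le c^Tx^\circ+\sum_s\pi_s\big[Q_s(x^\circ+b_s)-v_s^Tb_s\big]\le f^\star+\varepsilon-\sum_s\pi_s(v_s-w_s^\circ)^Tb_s.\tag{10}$$

Choosing $b_s$ of length $r$ along $v_s-w^\circ_s$ proves (i).

For (ii), let $u_s=u_s(x)$ and $b_s=-(1-\theta)u_s/\theta$. Then $\|b_s\|\le r/8$ and $(1-\theta)u_s+\theta b_s=0$. By convexity,

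$$Q_s(x')\le(1-\theta)\big[Q_s(x+u_s)-v_s^Tu_s\big]+\theta\big[Q_s(x^\circ+b_s)-v_s^Tb_s\big].$$

Average over $s$ and add $c^Tx'$. Bound the first part using $\psi\ge\varepsilon$, and the second using (10) and (i). ■

*Theorem 3.4:* Let Assumption 1 hold, and suppose that (1) has margin $r\in(0,R]$ at level $\varepsilon\in(0,LR]$. The two-phase method uses $O\big((R/r)\,\ell^4\log\ell\big)$ rounds and returns $x\in\mathcal X$ and $v$ with

$$f(x)-f^\star\le5\varepsilon,\qquad f^\star-d(v)\le5\varepsilon.$$

*Remark 3.1:* By (M1), $r=\varepsilon/L$ is always admissible, which recovers the rate of [3] up to logarithms. If the margin is unknown, one can try $r=R,R/2,\dots$ until $f(x)-d(v)\le10\varepsilon$. This certifies accuracy $10\varepsilon$ and increases the bound on the rounds by a constant factor.

*Proof:* In Phase 1 we may apply Lemma 3.3(ii) with $\theta=1/2$. Since $f(x')\ge f^\star$, it gives

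$$f^\star\le f_{v,\rho}(x)+E(v)/8\qquad\text{for all }x\in\mathcal X\text{ and all price vectors }v.\tag{11}$$

We claim that every epoch of Phase 1 starts with $f_{v,\rho}(x)-d(v)\le H/2$ and ends with this gap at most $H/4$. Initially $C(x,v)=f(x)$ and the cut has slope at most $2L$. The gap is therefore at most $2LR+\varepsilon\le2^\ell\varepsilon/2$.

Consider an epoch with $H\ge16\varepsilon$ and output $(x^+,v^+)$. By (11), $E(v)\le\frac87(H/2+\varepsilon)\le H$. Lemma 3.2 gives

$$f_{v,\rho}(x^+)-d(v^+)\le\varepsilon+\tau H\le H/8.$$

Applying (11) at $x^+$ yields $E(v^+)\le H/8+H/8+\varepsilon\le H$. Hence $\|v-v^+\|_1\le2H/r$ by Lemma 3.3(i). Proposition 3.1(v) now gives

$$f_{v^+,\rho}(x^+)-d(v^+)\le\frac H8+\frac r{16}\cdot\frac{2H}r=\frac H4,$$

which proves the claim.

Phase 1 thus ends with $f_{v,\rho}(x)-d(v)\le4\varepsilon$. This also holds when $\ell=3$ and the phase is empty. By (11), $E(v)\le6\varepsilon$, that is, $f^\star-d(v)\le5\varepsilon$.

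Let $x^i$ and $\rho_i$ be the point and radius after $i$ epochs of Phase 2, and let $\varphi_i=f_{v,\rho_i}$. We show by induction that

$$\varphi_i(x^i)-f^\star\le(4+i/\ell^2)\varepsilon.\tag{12}$$

The case $i=0$ was just proved. Given (12) with $i<\ell^2$, Proposition 3.1(vi) yields $\varphi_{i+1}(x^i)-d(v)\le30\varepsilon\le H/2$, so Lemma 3.2 applies. The point $x'=(1-\theta)x^i+\theta x^\circ$ lies in $\mathcal Y$. By Proposition 3.1(ii) and Lemma 3.3(ii) with radius $\rho_i$,

$$\varphi_{i+1}(x')-f^\star\le(1-\theta)\big(\varphi_i(x^i)-f^\star\big)+\theta\big(2\varepsilon+E(v)/8\big)\le(4+i/\ell^2)\varepsilon.$$

The epoch loses at most $\tau H=\varepsilon/\ell^2$ against $x'$, which proves (12) for $i+1$.

Since $(1+1/\ell)^\ell\ge2$, the final radius satisfies $2L\ell\rho\le2^{-\ell}Lr/8\le\varepsilon$. Proposition 3.1(ii) and (12) then give $f(x)\le f_{v,\rho}(x)\le f^\star+5\varepsilon$. The number of rounds is at most $1+(\ell+\ell^2)K$. ■

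## IV. Sampled Problems

It remains to bound the margin. In high dimension, a minimizer of (1) can lie on a kink of every scenario, so the sampled objective need not resemble its smooth expectation there. Definition 2.2 lets us work at a different point, one that depends only weakly on each scenario.

*Theorem 4.1:* Let Assumptions 1 and 2 hold, with $N\Theta R\ge L$. Let $r\in(0,R]$ with $r\ge t_0$, let $\delta\in(0,1)$, and let $P\ge\ln(3R/(r\delta))$ be an integer. With probability at least $1-\delta$, problem (1) has margin $r$ at level

$$22\,\Theta r^2+29\,P\kappa Lr.$$

*Proof:* We first record that

$$\omega_s(x,t)\le2\,\omega_s(y,2t)\qquad\text{whenever }\|x-y\|\le t.\tag{13}$$

Indeed, subtract from $Q_s$ a supporting affine function at $y$. This preserves second differences, and the result lies between $0$ and $\omega_s(y,2t)$ on the ball of radius $2t$ about $y$.

Next, fix $t\ge r$ and an integer $p\ge1$. Consider random variables $a_1,\dots,a_N\in[0,2Lt]$ with the following property. For each set $I$ of at most $p$ indices, there is a point $x^I\in\mathcal X$, independent of $(Q_s)_{s\in I}$, such that $a_s\le2\omega_s(x^I,2t)$ for $s\in I$.

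If the tuple $(s_1,\dots,s_p)$ has index set $I$, then conditioning on $x^I$ and using Assumption 2 gives

$$\mathbb E[a_{s_1}\cdots a_{s_p}]\le(8\Theta t^2)^{|I|}(2Lt)^{p-|I|}.$$

Each entry of a tuple is either new, with at most $N$ choices, or a repetition, with at most $p$ choices. Summing over all tuples yields

$$\mathbb E\Big(\frac1N\sum_sa_s\Big)^p\le\Big(8\Theta t^2+\frac{2pLt}N\Big)^p.$$

By Markov's inequality, with probability at least $1-\mathrm e^{-p}$,

$$\frac1N\sum_sa_s\le22\,\Theta t^2+\frac{6pLt}{N}.\tag{14}$$

We now treat the three possible values of $\kappa$. If $\kappa=1$, the result follows from (M1).

*The case $\kappa=(\Theta R/L)^{2/3}N^{-1/3}$.* Set

$$p=P,\qquad t_1=\Big(\frac{pLR^2}{N\Theta}\Big)^{1/3},\qquad t=\max\{r,t_1\},\qquad\lambda=\frac{pL}{Nt}.$$

Fix $\bar x\in\mathcal X$, and let $\hat x$ minimize $f(x)+\frac\lambda2\|x-\bar x\|^2$ over $\mathcal X$. Let $x^I$ minimize the same function with the terms $s\in I$ deleted. Adding the two strong convexity inequalities gives

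$$\lambda\|\hat x-x^I\|^2\le\frac1N\sum_{s\in I}\big[Q_s(x^I)-Q_s(\hat x)\big]\le\frac{pL}N\|\hat x-x^I\|.$$

Thus $\|\hat x-x^I\|\le t$. By (13), the bound (14) applies to $a_s=\omega_s(\hat x,t)$. Moreover, $f(\hat x)-f^\star\le\lambda R^2/2$. By (M2) and (M3), there is margin $r$ at level

$$r\Big(\frac{pLR^2}{2Nt^2}+22\Theta t+\frac{6pL}N\Big)\le22\Theta r^2+r\Big(23\,\Theta t_1+\frac{6PL}N\Big).$$

Here $\Theta t_1=P^{1/3}\kappa L$, and $1/N\le\kappa$ because $N\Theta R\ge L$. The failure probability is at most $\mathrm e^{-P}\le\delta$.

*The case $\kappa=n/N$.* Set $t=r$ and $p=nP$. Choose an $r$-net in $\mathcal X$ with at most $(3R/r)^n$ points. For each net point $y$, apply (14) to $a_s=\min\{2Lr,\,2\omega_s(y,2r)\}$, with $x^I=y$. The probability that any of these bounds fails is at most $(3R/r)^n\mathrm e^{-nP}\le\delta$. Otherwise, (13) and (M2) at a minimizer of (1) give margin $r$ at level $22\Theta r^2+6P\kappa Lr$. ■

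We can now state the main result.

*Theorem 4.2:* Let Assumptions 1 and 2 hold, with $N\Theta R\ge L$. Let $\varepsilon\in(0,LR]$ with $\varepsilon\ge Lt_0$, and let $\delta\in(0,1)$. Set $P=\lceil\ln(3LR/(\varepsilon\delta))\rceil$ and

$$r=\max\Big\{\frac\varepsilon L,\ \min\Big\{R,\ \sqrt{\frac{\varepsilon}{44\Theta}},\ \frac{\varepsilon}{58P\kappa L}\Big\}\Big\}.$$

With probability at least $1-\delta$, the two-phase method returns $x\in\mathcal X$ with $f(x)-f^\star\le5\varepsilon$. It uses

$$O\Big(\ell^4\log\ell\cdot\min\Big\{\frac{LR}\varepsilon,\ 1+R\sqrt{\frac\Theta\varepsilon}+P\kappa\frac{LR}{\varepsilon}\Big\}\Big)$$

rounds, where the implied constant is absolute.

*Proof:* If $r=\varepsilon/L$, then (M1) gives margin $r$ at level $\varepsilon$. Otherwise $r>\varepsilon/L\ge t_0$, so Theorem 4.1 applies, and each of its two terms is at most $\varepsilon/2$. In both cases Theorem 3.4 completes the proof. ■

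## V. A Matching Lower Bound

### A. The Class of Methods

We use a distributed form of the zero-respecting model [6], [21]. The master and the $N$ workers each hold a set of vectors, initially $\{0,c\}$. The permitted operations are as follows.

- Anyone may add any vector that vanishes in every coordinate where all of their current vectors vanish.
- Anyone may add the projection of a held vector onto $\mathcal X$.
- Worker $s$ may add the least-norm subgradient of $Q_s$, or $\operatorname{prox}_{\mu Q_s}$ for any $\mu>0$, at a held vector.

A round consists of any finite number of operations, after which all vectors are shared. The choices may depend on the entire instance. The output is a feasible vector formed by the master.

The methods named in Section I belong to this class when started at $\Pi_{\mathcal X}(0)$ with zero multipliers and least-norm subgradients. So does our procedure, by the observation following (7).

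### B. The Bound

*Theorem 5.1:* Let $n\ge4$, $N\ge2$ and $N\Theta R\ge74L$, and let $k$ be an integer with $1\le k\le n/2$. There are a box $\mathcal X$ and a law for independent, identically distributed scenarios, satisfying Assumptions 1 and 2 with $t_0=0$, with the following property. With probability at least $1/30$, every point $x\in\mathcal X$ that a zero-respecting method can output after fewer than $k$ rounds satisfies

$$f(x)-f^\star\ge\frac1{5000}\max\Big\{\min\Big\{\frac{\Theta R^2}{k^2},\frac{LR}k\Big\},\ \kappa\frac{LR}{k}\Big\}.$$

For any prescribed $t_0>0$, the same holds with linear programs of fixed and complete recourse.

*Remark 5.1:* Solving for $k$ shows that (4) is tight up to logarithms in this class, until the number of rounds reaches order $n$. Some such restriction is to be expected, since cutting-plane methods need $O(n\log(1/\varepsilon))$ rounds [9]. The theorem does not cover methods that query randomly perturbed points, such as [10].

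*Proof:* Let $M$ be the largest even integer with

$$M\le\min\big\{N,\ n/2,\ (N\Theta R/(26L))^{2/3}\big\}.$$

Then $M\ge2$ and $M\ge\kappa N/18$. Write $x=(z,y)\in\mathbb R^k\times\mathbb R^M$, with any remaining coordinates fixed at zero. Take $c=0$ and

$$\mathcal X=[-a,a]^k\times[-b,b]^M,\qquad a=\frac R{\sqrt{8k}},\quad b=\frac R{\sqrt{8M}}.$$

This box has diameter $R$.

Put $z_0=a$ and define the *links* $g_j(z)=(z_j-z_{j-1})/\sqrt2$ for $j=1,\dots,k$. Let $G_1(z)$ and $G_0(z)$ be the vectors of odd and even links, padded with zeros to equal length. Both maps are affine and 1-Lipschitz, and both vanish at $z^\star=(a,\dots,a)$. Each scenario below depends on $z$ through at most one of these maps, and is invariant under sign changes of the links.

*Progress per round.* Let $\mathcal E_j$ be the subspace where $z_i=0$ for all $i>j$. Reflection in $\mathcal E_j$ preserves the absolute value of every link except $g_{j+1}$. If $Q_s$ does not involve that link, it is invariant under the reflection. By uniqueness, its proximal maps and its least-norm subgradient then map $\mathcal E_j$ into itself.

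No scenario involves both $g_{j+1}$ and $g_{j+2}$, and projection onto $\mathcal X$ preserves zero coordinates. A round that starts in $\mathcal E_j$ therefore ends in $\mathcal E_{j+1}$. After fewer than $k$ rounds we have $z_k=0$, so the links sum to $-a/\sqrt2$. By the Cauchy–Schwarz inequality,

$$\big(\|G_0(z)\|^2+\|G_1(z)\|^2\big)^{1/2}\ge\frac{R}{4k}.\tag{15}$$

*First law.* A scenario receives each label $i\in\{1,\dots,M\}$ with probability $1/N$, and is identically zero otherwise. Given label $i$, draw $h$ uniformly from $[-b,b]$ and set

$$Q(x)=L\max\big\{\|G_{i\bmod2}(z)\|,\ |y_i-h|\big\}.$$

This function is convex and $L$-Lipschitz. Fix $x$ and the label, and write $\sigma=\|G_{i\bmod 2}(z)\|$ and $\eta=|y_i-h|$. The variable $\eta$ has density at most $1/b$. There are three cases.

- If $\eta\ge\sigma+2t$, then $Q$ is affine on the ball of radius $t$ about $x$, so $\omega(x,t)=0$.
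- If $\eta\le\sigma-2t$, then $Q=L\|G_{i\bmod2}\|$ on that ball, so $\omega(x,t)\le2L(\sqrt{\sigma^2+t^2}-\sigma)\le Lt^2/\sigma$. This has probability at most $\sigma/b$.
- The remaining case has probability at most $4t/b$, and there $\omega(x,t)\le2Lt$.

Consequently,

$$\mathbb E\,\omega(x,t)\le\frac MN\cdot\frac{9Lt^2}b\le\frac{9\sqrt8}{26}\,\Theta t^2\le0.98\,\Theta t^2.$$

Group the terms of $f$ by label. All groups are minimized simultaneously by $z=z^\star$, with each $y_i$ a median of its group's values of $h$. A group containing exactly one scenario has minimum zero. Let $S$ count the indices $j\le M/2$ for which the labels $2j-1$ and $2j$ each occur exactly once. By (15),

$$f(x)-f^\star\ge\frac{LS}N\big(\|G_0(z)\|+\|G_1(z)\|\big)\ge\frac{LSR}{4Nk}.$$

Each $j$ is counted with probability $(1-1/N)(1-2/N)^{N-2}\ge1/15$, where $0^0=1$. Thus $\mathbb ES\ge M/30$, while $S\le M/2$. It follows that $S\ge M/60$ with probability at least $1/30$. On this event the error is at least $\kappa LR/(4320k)$.

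*Second law.* Draw $i\in\{0,1\}$ uniformly and set

$$Q(x)=\max_{\|\lambda\|\le L}\big\{\lambda^TG_i(z)-\|\lambda\|^2/\Theta\big\}.$$

This function is $L$-Lipschitz and $(\Theta/2)$-smooth, so $\omega(x,t)\le\Theta t^2/2$. Moreover, $f^\star=0$ and $Q(x)\ge\min\{\Theta\|G_i\|^2/4,\ L\|G_i\|/2\}$.

Form $\lfloor N/2\rfloor\ge N/3$ disjoint pairs of scenarios. With probability at least $1/2$, at least half of the pairs contain both values of $i$, and then each value occurs at least $N/6$ times. By (15), one of the norms $\|G_i(z)\|$ is at least $R/(6k)$. The error is then at least $\frac1{864}\min\{\Theta R^2/k^2,\ LR/k\}$.

Choosing the law with the larger bound proves the first statement.

*Linear recourse.* In the first law, write $\|G\|=\max_{\|\lambda\|\le1}\lambda^TG$. In either law, restrict $\lambda$ to a fine finite net that is closed under coordinate sign changes. This preserves the symmetries and the Lipschitz bound. It does not increase $Q$ anywhere, and it decreases $Q$ on $\mathcal X$ by at most an arbitrarily small $\zeta>0$. Hence $\omega(x,t)$ increases by at most $2\zeta$ for $x\in\mathcal X$, and the error changes by at most $\zeta$.

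Both laws have slack in their constants, so for small $\zeta$ the conclusion and Assumption 2 for $t\ge t_0$ remain valid. Each $Q$ is now a maximum of a fixed number of affine functions. It has the form (2) with the complete recourse matrix $W=[\mathbf 1,-\mathbf 1,-I]$. ■

The first law shows where the cube root comes from. A decision can move $M$ scenarios onto their kinks by $M$ orthogonal steps of length about $R/\sqrt M$. Smoothness in the mean allows a fraction of order $\Theta R/(L\sqrt M)$ of the scenarios to have a kink that close. Equating this fraction with $M/N$ gives the last term in (3).

## VI. Concluding Remarks

For independent, convex and Lipschitz scenarios that are smooth in the mean, the $1/\varepsilon$ term in the cost of smoothing shrinks as the sample grows. With $L$, $R$ and $\Theta$ fixed, its coefficient is $\min\{n/N,N^{-1/3}\}$ up to logarithms. A method whose master only projects attains this rate, and no zero-respecting method improves on it by more than logarithmic factors in fewer than $n/2$ rounds.

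The results have three limitations. First, they count rounds and measure optimization error in the sampled problem. They do not reduce its sampling error, and sequential randomized methods may use fewer subproblem solves in total [7]. Second, the linear instances in Theorem 5.1 need a positive resolution $t_0$ and a large second stage, so linear recourse with $t_0=0$ or with few rows may admit faster methods. Third, the constants and logarithmic factors have not been optimized, and the procedure has not been tested numerically. A natural next step is an adaptive implementation, combined with the warm-started L-shaped phase proposed in [3].
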